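# Statistical Properties of Finite Elicitation Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The elicitation complexity of a statistical property is the number of parameters that must be fitted, by minimizing an expected loss, before the property can be read off. A lower bound has to rule out every possible choice of auxiliary parameters. We show that, locally and for piecewise smooth losses, the property itself determines which auxiliary parameters can be useful. A smooth property whose second derivative has unbounded rank has infinite complexity. Any other determines a finite list of statistics, its *hull*, and its complexity is either infinite or attained by a function of the hull. We deduce a converse to the Bayes risk theorem of Frongillo and Kash, and an exact formula for the complexity of a broad class of two-step estimation problems. The mean absolute deviation, the semideviation and the median absolute deviation all have infinite complexity, although two estimating equations suffice for each. We also exhibit a useful auxiliary parameter that does not come from a Bayes risk.

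## 1. Introduction

Fitting a model by empirical risk minimization, or ranking forecasts by their average score, targets whichever feature of the distribution minimizes the expected loss. A feature, or *property*, that arises in this way is called elicitable. Many familiar properties are not elicitable, but become accessible once auxiliary parameters are fitted alongside them. Examples are the variance together with the mean, and expected shortfall together with value at risk (Fissler and Ziegel, 2016). The least total number of parameters is the *elicitation complexity* (Lambert et al., 2008; Frongillo and Kash, 2021).

The main general upper bound is due to Frongillo and Kash (2021): the Bayes risk of any loss can be elicited together with its minimizer. The general lower bounds count the linear constraints needed to hold a property fixed (Frongillo and Kash, 2021; Finocchiaro et al., 2021). They therefore cannot separate elicitation from identification, that is, from solving estimating equations. The two notions agree for continuous scalar properties under mild conditions (Steinwart et al., 2014), but not for vectors (Frongillo and Kash, 2015; Dimitriadis et al., 2020; Fissler and Hoga, 2022). Jia (2026) recently proved that the $n$th central moment needs $n$ parameters, although two equations identify it.

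These results leave open which properties have finite complexity, and which auxiliary parameters can help. Frongillo and Kash (2021) ask for a description of the complexity classes. Like Fissler and Ziegel (2016), they also ask when a property that is elicitable conditionally on another (Emmer et al., 2015) is elicitable jointly with it. The difficulty is that the auxiliary parameters are arbitrary, so the failure of one choice says nothing about the next.

Our main result removes this difficulty for all smooth properties. From the influence function of a property we construct its hull, and we show that no statistic outside the hull ever lowers the complexity. The theorem is local in the distribution. It assumes that expected losses are piecewise smooth in the report, and assumes nothing about the intermediate property or the link.

The closest earlier argument is that of Jia (2026), who also studies the manifold of loss vectors and needs no regularity at all. That proof rests on a translation invariance of losses that reveal the mean, of which our Lemma 4 is an analogue. Our other tools come from control theory. Restricting a system to what is reachable is the idea behind minimal realizations (Sussmann, 1977). Our invariant bundles are a version of controlled invariant subspaces (Basile and Marro, 1969; Wonham and Morse, 1970).

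We state the main theorem in §2.4. In §2.5 we answer the question on conditional elicitation for every scalar first step and a broad class of vector ones. Applications follow in §3. We construct the hull in §4, prove the theorems in §5, and describe what remains open in §6.

## 2. Setting and Main Result

### 2.1. Preliminaries

Let $\mathcal M$ be a Banach space of finite signed measures on an outcome set $\mathcal Y$, continuously embedded in total variation. Let $\mathcal P$ be a convex set of probability measures that is open in $\{v\in\mathcal M: v(\mathcal Y)=1\}$. Throughout, open sets are nonempty and smooth means $C^\infty$. A statement holds *somewhere* in $U$ if it holds on an open subset of $U$.

By the Banach–Steinhaus theorem, each $\mathcal P$-integrable function $f$ defines an element of the dual $\mathcal M^*$, with $\langle f,p\rangle=\mathbb E_p f(Y)$. We call these elements *functions*. Others, such as evaluation $\delta_a$ of a density at $a$, appear as derivatives. By uniform boundedness, a map $r\mapsto f(r)\in\mathcal M^*$ on a finite-dimensional manifold is smooth as soon as $f(r,p):=\langle f(r),p\rangle$ is smooth in $r$ for every $p\in\mathcal P$.

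A *property* is a map $\gamma:U\to\mathbb R^m$ on an open set $U\subseteq\mathcal P$. If $\gamma=\psi\circ\Gamma$ for some map $\psi$, then $\Gamma$ *refines* $\gamma$, and $\gamma$ is a *link* of $\Gamma$. When $\gamma$ is smooth and $\Gamma$ is a smooth submersion, $\psi$ is automatically smooth. The *influence function* $\gamma_i'(p)\in\mathcal M^*$ of a smooth property is the derivative of $\gamma_i$ in directions of total mass zero, normalized by $\langle\gamma_i'(p),p\rangle=0$.

A *bundle* $B$ over a manifold assigns to each point $r$ a subspace $B(r)\subseteq\mathcal M^*$ of fixed finite dimension, its *rank*. Locally it must have a smoothly varying basis, called a *frame*. We write $B^{(s)}(r)$ for the span of the derivatives of order at most $s$ of a frame. Two standard facts will be used repeatedly.

* **(F1)** If the pointwise span of a family of smooth maps has bounded dimension, then near any point of locally maximal dimension it is a bundle, with a frame taken from the family. Likewise, sums and intersections of bundles become bundles after shrinking the base.
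* **(F2)** If derivatives of sections along a curve stay in the bundle, then the bundle is constant along that curve.

### 2.2. Elicitation Complexity

A *loss* of dimension $d$ assigns a function $L(u)=L(u,\cdot)$ to each report $u\in N\subseteq\mathbb R^d$. It *elicits* $\hat\Gamma$ on $U$ if $\hat\Gamma(p)$ is the unique minimizer of $L(\cdot,p)$ for every $p\in U$. It *weakly elicits* $\hat\Gamma$ if $\hat\Gamma(p)$ is a minimizer. The minimum value $\underline L(p)$ is the *Bayes risk*. Some restriction on losses is needed, since one real number can encode a whole distribution.

**Definition 1.** A loss is *piecewise smooth* if $N$ is a countable union of smooth submanifolds, on each of which $L(\cdot,p)$ is smooth for every $p\in\mathcal P$. The *local complexity* $\mathsf{elic}_U(\gamma)$ is the least $d$ such that, somewhere in $U$, a piecewise smooth loss of dimension $d$ elicits a refinement of $\gamma$. It is $\infty$ if there is no such $d$.

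The condition concerns expected losses, so it admits losses such as the pinball loss when densities are smooth. A lower bound on $\mathsf{elic}_U$ also applies to losses that are required to work on all of $\mathcal P$, or on any larger family.

**Definition 2.** A smooth loss on an open set $N\subseteq\mathbb R^d$ is *regular* on $U$ if it elicits a smooth submersion $\hat\Gamma$ from $U$ onto $N$, and the Hessian $H(p)=\nabla^2L(\hat\Gamma(p),p)$ is positive definite.

Lemma 1 will show that regular losses suffice in Definition 1. For a regular loss, differentiating the first-order condition gives
$$\hat\Gamma'(p)=-H(p)^{-1}\nabla L(\hat\Gamma(p)).\tag{1}$$
Hence $T(u)=\operatorname{span}\{\partial_iL(u)\}$ is a bundle of rank $d$, and $T(\hat\Gamma(p))$ contains the influence functions at $p$ of every smooth link of $\hat\Gamma$. It does not contain the constant function $1$, because it annihilates $p$.

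### 2.3. The Core and the Hull

We build the hull in two steps. The first isolates what every intermediate property has to reveal.

**Definition 3.** A smooth submersion $\Gamma:U\to\mathbb R^k$ is *cylindrical* if there is a bundle $B$ over $\Gamma(U)$ such that $1,\Gamma_1'(p),\dots,\Gamma_k'(p)\in B(\Gamma(p))$ for all $p$. We call $B$ an *influence bundle*.

For example, the variance is cylindrical with $B=\operatorname{span}(1,y,y^2)$. Call a smooth $\Gamma$ *smoothly identifiable* if $V(\Gamma(p),p)=0$ for some smooth $V=(V_1,\dots,V_k)$ with linearly independent components and invertible Jacobian $\nabla V(\Gamma(p),p)$. Then $\Gamma'=-(\nabla V)^{-1}V$, so $\Gamma$ is cylindrical, and we take $B=\operatorname{span}(1,V)$. This covers every property elicited by a regular loss.

**Proposition 1.** *Let $\Gamma$ be a cylindrical refinement of a smooth property $\gamma$ on $U$, of least dimension among the cylindrical refinements on open subsets of $U$. Then every cylindrical refinement of $\gamma$ on an open set $U'\subseteq U$ refines $\Gamma$ somewhere in $U'$.*

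We call $\Gamma$ the *core* of $\gamma$. A cylindrical property is its own core. The second step finds the further statistics that could help to elicit the core.

**Definition 4.** Given $B$, a bundle $E$ is *invariant* if $E^{(1)}\subseteq E+B$.

If a regular loss $\ell$ elicits $\Gamma$, then $\operatorname{span}\ell$ is invariant, since $\partial_i\ell\in B$. Invariant bundles thus generalize the losses whose Bayes risks Frongillo and Kash elicit.

**Proposition 2.** *Let $B$ be a bundle over an open set $R\subseteq\mathbb R^k$. Over some open set $R_0\subseteq R$ there is an invariant bundle $E^*\subseteq B^{(s^*)}$, for some $s^*$, with the following property. Every invariant bundle that is defined over an open subset of $R_0$, and lies in some $B^{(s)}$, is contained in $E^*$.*

The proof computes $E^*$ from $B$ by differentiation and linear algebra.

**Definition 5.** Let $\Gamma$ be the core of $\gamma$, with influence bundle $B$. Shrink $U$ so that $\Gamma(U)\subseteq R_0$ and $\Omega=B+E^*$ has a frame $1,f_1,\dots,f_n$. The *hull* of $\gamma$ is
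$$\Gamma^*(p)=\bigl(\Gamma(p),\,f_1(\Gamma(p),p),\dots,f_n(\Gamma(p),p)\bigr).$$

The derivative of $\Gamma^*$ has kernel $\Omega(\Gamma(p))^\perp$. After shrinking $U$ we may therefore regard $\Gamma^*$ as a submersion of dimension $n$. Any influence bundle may be used here. Influence bundles can be intersected, so the one of least rank is determined by $\Gamma$, and with that choice the hull depends on $\gamma$ alone.

### 2.4. Main Result

**Theorem 1.** *Let $\gamma$ be a smooth property. Every open subset of its domain contains an open set $U$ of one of two kinds.*

*(I) The second derivative of $\gamma$ has unbounded rank on every open subset of $U$. Then $\mathsf{elic}_U(\gamma)=\infty$.*

*(II) On $U$, the property $\gamma$ has a core $\Gamma$ of dimension $k$ and a hull $\Gamma^*$ of dimension $n$. Then either $k\le\mathsf{elic}_U(\gamma)\le n$ or $\mathsf{elic}_U(\gamma)=\infty$, and for each finite $d$ the following are equivalent.*

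* *(a) $\mathsf{elic}_U(\gamma)\le d$.*
* *(b) Somewhere in $U$, a link of $\Gamma^*$ of the form $(\Gamma,w)$, of dimension at most $d$, is elicited by a regular loss*
$$L((r,w),y)=L_0(r,y)+\sum_{j}h_j(r,w)\,e_j(r,y),\tag{2}$$
*where the functions $e_j$ form a frame of an invariant subbundle of $E^*$.*
* *(c) Somewhere in $U$, the hull is weakly elicited by a smooth loss $S$ whose derivative has rank at most $d$, and $S(\Gamma^*(p))\in\mathcal M^*$ determines $\gamma(p)$.*

Part (b) says that parameters beyond the core need only act as weights on finitely many losses. The loss of Frongillo and Kash for a Bayes risk has this shape, with $e_1$ the original loss and $e_2=1$.

Part (c) replaces the search over all intermediate properties, of all dimensions, by a question about one known property. The losses that weakly elicit $\Gamma^*$ form a convex cone. Their derivatives lie in the known bundle $\Omega$, which is Osband's principle (Osband, 1985; Fissler and Ziegel, 2016).

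Often the hull adds nothing. Call a smoothly identifiable $\Gamma$ *saturated* if every invariant bundle that is defined over an open set, and lies in some $B^{(s)}$, is contained in $B$.

**Corollary 1.** *Let $\Gamma$ be saturated, of dimension $k$. If a regular loss elicits $\Gamma$ somewhere in $U$, then $\mathsf{elic}_U(\Gamma)=k$. Otherwise $\mathsf{elic}_U(\Gamma)=\infty$.*

### 2.5. Conditional Elicitation

Now let a regular loss $\ell$ elicit $\Gamma$ on $U$, and put $V=\nabla\ell$. We ask what can be elicited along with $\Gamma$. The basic conditionally elicitable properties are the *plug-in expectations* $\varphi(\Gamma(p),p)=\mathbb E_p\varphi(\Gamma(p),Y)$, where $\varphi(a)$ is a finite vector of functions depending smoothly on $a$.

**Definition 6.** A *signed loss* for $\Gamma$ is a smooth family of functions $e(a)$ with $\partial_ie(a)\in\operatorname{span}V(a)$ for all $i$. The *Bayes rank* of $\varphi$ is the least $m$ for which there are signed losses $e_1,\dots,e_m$, on an open subset of $\Gamma(U)$, such that every component of $\varphi(a)$ lies in $\operatorname{span}(1,V(a),e_1(a),\dots,e_m(a))$. It is $\infty$ if there is no such $m$.

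For small $\varepsilon$, the loss $\ell+\varepsilon e$ elicits $\Gamma$ locally. So $e(\Gamma(p),p)$ is a difference of Bayes risks.

**Theorem 2.** *Let a regular loss elicit the $k$-dimensional property $\Gamma$ on $U$, where either $k=1$ or $\Gamma$ is saturated. Let $\gamma$ be smooth.*

* *(a) We have $\mathsf{elic}_U(\Gamma,\gamma)\le k+m$ if and only if, somewhere in $U$, $\gamma$ is a link of $(\Gamma,\operatorname{argmin}_w\underline{L_w})$. Here $L_w$ is a smooth family of losses that each elicit $\Gamma$, the parameter $w$ has dimension at most $m$, and the minimizer is unique.*
* *(b) Suppose $\gamma$ is a function of $\Gamma$ and finitely many plug-in expectations. Then $\mathsf{elic}_U(\Gamma,\gamma)<\infty$ if and only if, somewhere in $U$, $\gamma$ is a function of $\Gamma$ and the Bayes risks of finitely many smooth losses eliciting $\Gamma$.*
* *(c) If $\gamma(p)=\varphi(\Gamma(p),p)$, then $\mathsf{elic}_U(\Gamma,\gamma)$ equals $k$ plus the Bayes rank of $\varphi$.*

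The sufficiency statements are variants of known constructions (Frongillo and Kash, 2021; Fissler et al., 2024). What is new is that there are no other constructions. This complements Embrechts et al. (2021), who ask which risk measures are Bayes risks. For an arbitrary first step we have the following necessary condition.

**Proposition 3.** *Let $\Gamma$ be cylindrical and $\gamma(p)=\varphi(\Gamma(p),p)$. If $\mathsf{elic}_U(\Gamma,\gamma)<\infty$, then for all $a$ in some open set, the derivatives of $\varphi$ at $a$ span a finite-dimensional space modulo $\bigcup_sB^{(s)}(a)$.*

## 3. Examples and Applications

### 3.1. Preliminaries

Take $\mathcal Y=[-1,1]$, or a cube, or finitely many copies of a cube. Let $\mathcal M$ consist of the real densities that extend to bounded holomorphic functions on a fixed polydisc containing the cube, with the supremum norm. Let $\mathcal P$ consist of the positive probability densities in $\mathcal M$. Since $\mathcal M$ contains the polynomials, distinct Schwartz distributions supported in $\mathcal Y$ are distinct in $\mathcal M^*$. Choosing $\mathcal P$ this small only strengthens the lower bounds.

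To pass from pairs to single properties we use the following observation. Suppose a regular loss elicits a refinement $\hat\Gamma$ of $\gamma$ on a convex set. Then the level sets of $\hat\Gamma$ are convex (Osband, 1985). By (1), the influence functions of $\gamma$ span a finite-dimensional space on each level set.

### 3.2. Deviations from the Mean

Let $\mu$ be the mean of $Y\in\mathbb R^k$. Its influence bundle is the constant space of affine functions, so $\mu$ is saturated. Locally, a signed loss is a fixed function plus a varying affine one, and every fixed function is a signed loss. Theorem 2(c) therefore gives an exact formula.

**Corollary 2.** *For $\gamma(p)=\mathbb E_p\varphi(\mu(p),Y)$,*
$$\mathsf{elic}_U(\mu,\gamma)=k+\min_{A\subseteq\mu(U)\text{ open}}\dim\bigl(\operatorname{span}\{\varphi(a):a\in A\}\ \text{modulo affine functions}\bigr).$$

For $k=1$ and $\varphi(a,y)=(y-a)^n$ the value is $n$, in agreement with Jia (2026). Other measures of spread behave very differently.

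**Corollary 3.** *Let $k=1$, $q>0$ and $\sigma_q(p)=\mathbb E_p(Y-\mu(p))_+^q$. If $f$ is smooth with nonvanishing derivative in its second argument, then $\gamma=f(\mu,\sigma_q)$ has $\mathsf{elic}_{\mathcal P}(\gamma)=\infty$.*

*Proof.* The functions $(y-a)_+^q$, for distinct $a\in(-1,1)$, are linearly independent modulo affine functions. So $(\mu,\sigma_q)$ has infinite complexity by Corollary 2.

Modulo affine functions, $\gamma'(p)$ is a nonzero multiple of $(y-\mu(p))_+^q$. By §3.1, if a regular loss elicits a refinement of $\gamma$, then $\mu$ takes finitely many values on each level set of that refinement, and so is constant on it. The refinement therefore determines $\mu$, and locally also $\sigma_q$. ∎

This covers the mean absolute deviation $2\sigma_1$, the semivariance $\sigma_2$, and the coherent risk measures $\mu+c\,\sigma_q^{1/q}$, for $0<c\le1$ and $q\ge1$, of Fischer (2003).

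### 3.3. The Median Absolute Deviation

The median $a$ and the median absolute deviation $b$ are smoothly identified by
$$V_1=\mathbb 1\{y\le a\}-\tfrac12,\qquad V_2=\mathbb 1\{a-b<y\le a+b\}-\tfrac12 .$$

**Corollary 4.** *The median absolute deviation has infinite local complexity on $\mathcal P$.*

*Proof.* Modulo $B$, sections of $B^{(s)}$ are combinations of derivatives $\delta_x^{(j)}$ with $x\in\{a-b,a,a+b\}$. Suppose $j$ is the highest order that occurs in an invariant bundle $E\subseteq B^{(s)}$. Differentiating in $a$ produces order $j+1$, which does not occur in $E+B$. Hence $E\subseteq B$, and the pair $(a,b)$ is saturated.

By (1), a regular loss for the pair would satisfy $\nabla L=CV$ with $C$ invertible. We have $\partial_aV_2=\delta_{a+b}-\delta_{a-b}$ and $\partial_bV_2=\delta_{a+b}+\delta_{a-b}$. Comparing these point masses in $\partial_b\partial_aL=\partial_a\partial_bL$ gives $C_{12}=C_{22}$ and $C_{12}=-C_{22}$. So $C$ is singular, and the pair has infinite complexity by Corollary 1.

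Finally, $b'(p)$ is a step function with jumps at both $a-b$ and $a+b$. A finite-dimensional space of step functions has only finitely many jump points. By §3.1, any regularly elicited refinement of $b$ determines the pair. ∎

### 3.4. Empirical Risk Minimization

Suppose a model is trained with a loss $\ell$ and evaluated with a loss $\varphi$. Its training loss can be learned jointly with its parameters at the cost of one dimension. Its evaluation loss typically cannot be learned in this way at any finite cost.

**Corollary 5.** *Let $\ell$ be regular on $U$, of dimension $k\ge2$. Suppose that at each $a$, the constant $1$ and the derivatives $\partial^\alpha\ell(a)$, $|\alpha|\ge1$, are linearly independent. A plug-in expectation $\gamma$ has $\mathsf{elic}_U(\Gamma,\gamma)<\infty$ if and only if it is somewhere a function of $\Gamma$, the Bayes risk $\underline\ell$, and finitely many ordinary expectations $\mathbb E_pg_j(Y)$.*

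*Proof.* Differentiation raises the highest order of derivative present in a section, so $\Gamma$ is saturated as in §3.3.

A smooth loss $e$ eliciting $\Gamma$ satisfies $\nabla e=C\nabla\ell$, by Osband's principle. Compare second-order terms in $\partial_i\partial_je=\partial_j\partial_ie$. This gives $CH=HC^\top$ for every symmetric matrix $H$, so $C=cI$. The first-order terms then give $\partial_ic\,\partial_j\ell=\partial_jc\,\partial_i\ell$, so $c$ is locally constant. Thus $e(a,y)=c\,\ell(a,y)+g(y)$ locally, and Theorem 2(b) applies. ∎

The hypothesis holds, for example, for $\ell(a,y)=\exp(a\cdot y)$.

For a different example, take logistic regression with features $x$ in a cube and labels $y=\pm1$. Let $U$ be the set of distributions whose fitted hyperplane $a_0+a\cdot x=0$ cuts the cube and avoids its vertices. There the error indicator $\varphi=\mathbb 1\{y(a_0+a\cdot x)\le0\}$ is smooth as an element of $\mathcal M^*$. Its derivatives in $a_0$ are distributions of increasing order supported on the hyperplane, whereas every $B^{(s)}$ consists of smooth functions. By Proposition 3, the coefficients together with their error rate have infinite complexity.

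### 3.5. A New Auxiliary Parameter: The Phase

Theorem 2 might suggest that Bayes risks and expectations are the only useful auxiliary statistics. The following example shows that Theorem 1 needs general invariant bundles.

For $r=(t,\omega)$ with $\omega>0$, define the complex functions
$$e=\exp\{i\omega y-(y-t)^2/2\},\qquad V=(y-t)e,\qquad Q=(y-t)^2e .$$
Their real and imaginary parts, together with $1$, are linearly independent, and
$$\partial_te=V,\qquad \partial_\omega e=iV+ite,\qquad \partial_tV=Q-e,\qquad \partial_\omega V=iQ+itV.\tag{3}$$
Write $x,v,q$ for their expectations under $p$. The spectrogram $|x|^2/2$ has gradient $(\operatorname{Re}\bar xv,\,-\operatorname{Im}\bar xv)$. At a point where $v=0$ and $q=x/2\ne0$, its Hessian is $-\tfrac12|x|^2I$.

Such a point $(r_0,p_0)$ exists. Take $t=0$ and let $\omega\to\infty$. The six real functions are bounded by one. Under the uniform distribution their means tend to zero, and their covariance matrix has an invertible limit. So for large $\omega$, perturbing the uniform density by these centred functions attains any sufficiently small vector of means.

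For $p$ in a small neighbourhood $U$ of $p_0$, let $\Gamma(p)$ be the location of the peak near $r_0$. It is smoothly identified by $(\operatorname{Re}V,\operatorname{Im}V)$.

**Corollary 6.** *The peak has $\mathsf{elic}_U(\Gamma)=3$. However, its signed losses are all locally constant in $r$, and no piecewise smooth loss elicits a pair $(\Gamma,\mathbb E_pg(Y))$, with $g$ finite-dimensional, anywhere in $U$.*

*Proof.* The loss $-\exp\{-(y-t)^2/2\}\cos(\omega y-\theta)$ has minimum expectation $-|x|$ over $\theta$. So it locally elicits $\Gamma$ together with the phase of $x$.

A signed loss $S$ satisfies $\partial_tS=\operatorname{Re}(\alpha V)$ and $\partial_\omega S=\operatorname{Re}(\beta V)$ for complex functions $\alpha,\beta$ of $r$. By (3), equality of the mixed partial derivatives gives $\operatorname{Re}(i\alpha Q)=\operatorname{Re}(\beta(Q-e))$ modulo $B$. Hence $\alpha=\beta=0$. In particular no regular loss elicits $\Gamma$, and the complexity is three.

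Suppose $(\Gamma,\mathbb E_pg(Y))$ were elicitable. By Lemma 1 and (1), somewhere we would have a regular loss with $T\subseteq B+\operatorname{span}g$. Theorem 3 below, with $W=B$, gives a bundle $F=T\cap B^{(s)}$ whose rank is at least $\mathsf{elic}_U(\Gamma)=3$. As $1\notin F$, it is not contained in $B$.

So for every $r$ in an open set, $\operatorname{span}(1,g)$ contains a function $\operatorname{Re}(P(y)e(r,y))$ with $P$ a nonzero polynomial. After multiplication by $\exp(y^2/2)$, these are exponential polynomials with exponents $t\pm i\omega$. They are linearly independent for distinct $r$, a contradiction. ∎

Here $\operatorname{span}(\operatorname{Re}e,\operatorname{Im}e)$ is invariant. The term $ite$ in (3) rotates it as $r$ moves, and the phase keeps track of this rotation.

## 4. Basic Structural Results

### 4.1. Initial Observations

**Lemma 1.** *(a) Let $L$ be smooth near $u_0$, with the $\partial_iL(u_0)$ linearly independent. Let $u_0$ be a critical point of $L(\cdot,p_0)$ with positive definite Hessian. Then $L$ is regular on some neighbourhoods of $u_0$ and $p_0$, and there the minimizer is the only critical point.*

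*(b) Suppose a piecewise smooth loss of dimension $d$ elicits $\hat\Gamma$ on $U$. Then somewhere in $U$, a regular loss of dimension at most $d$ elicits a one-to-one relabeling of $\hat\Gamma$.*

For (a), the expected loss is strictly convex on a ball about $u_0$ for all $p$ near $p_0$. The implicit function theorem gives a smooth minimizer, which is a submersion by (1). Part (b) is proved in Appendix A.

**Lemma 2.** *Let $\Gamma$ be cylindrical on $U$, and let the segment from $p$ to $q$ lie in $U$. If $p$ and $q$ agree on $B(\Gamma(p))$, then $\Gamma(q)=\Gamma(p)$.*

*Proof.* Put $v=q-p$ and $r(t)=\Gamma(p+tv)$, and let $b$ be a frame of $B$ near $r(0)$. While $r(t)$ is near $r(0)$, we have $\dot r(t)=C(t)\langle b(r(t)),v\rangle$ for a continuous matrix $C$. Since $\langle b(r(0)),v\rangle=0$, it follows that $|\dot r(t)|\le K|r(t)-r(0)|$. By Gronwall's inequality, $r$ is constant. ∎

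**Lemma 3.** *A smooth property $\gamma$ has a cylindrical refinement somewhere in $U$ if and only if its second derivative has bounded rank somewhere in $U$.*

*Proof.* Given a cylindrical refinement $\Gamma$, we can locally write $\gamma'(p)=C(p)\,b(\Gamma(p))$ for a frame $b$. So $\gamma'$ factors smoothly through a finite-dimensional space, and its derivative has bounded rank.

Conversely, work near a point where $p\mapsto(\gamma(p),D\gamma(p))$ has maximal rank $k$. Among the functions $\gamma_i$ and $D\gamma_i[v]$, for $v$ of mass zero, choose $k$ with independent differentials, and call them $\Gamma$. Locally $\gamma$ is a link of $\Gamma$, and $\gamma'=g\circ\Gamma$ modulo constants for a smooth $g$. By symmetry of second derivatives, the influence function of $D\gamma_i[v]$ is, modulo constants, the derivative of $g_i\circ\Gamma$ in the direction $v$. By (F1), $\operatorname{span}(1,g,\nabla g)$ is somewhere an influence bundle. ∎

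### 4.2. Existence of the Core

*Proof of Proposition 1.* Let $\Gamma_1=\Gamma$ and $\Gamma_2$ be cylindrical refinements of $\gamma$ on $U'$, with influence bundles $B_1$ and $B_2$. We will find, somewhere in $U'$, a cylindrical refinement $\Gamma_0$ of $\gamma$ that is a link of both. This suffices. By minimality of the dimension, the link from $\Gamma$ to $\Gamma_0$ is then a local diffeomorphism, so $\Gamma_2$ locally refines $\Gamma$.

*Construction of $\Gamma_0$.* After shrinking, $J=(\Gamma_1,\Gamma_2)$ is a submersion onto a finite-dimensional manifold $X$, and $\Gamma_i=\pi_i\circ J$ for submersions $\pi_i$. Let $\mathcal D_i$ be the set of vector fields tangent to the fibres of $\pi_i$. Shrink $X$ so that these fields and their iterated brackets span a distribution $D$ of constant rank $c$. It is involutive. By the Frobenius theorem, we may assume that its leaves are the fibres of a submersion $\pi$. Put $\Gamma_0=\pi\circ J$.

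As a function on $X$, the property $\gamma$ is annihilated by $\mathcal D_1$ and $\mathcal D_2$, and hence by $D$. So $\Gamma_0$ refines $\gamma$. Also, $\pi$ is locally a function of each $\pi_i$. After shrinking, $\Gamma_0$ is therefore a link of both $\Gamma_i$, and its influence functions lie in the bundle
$$W_0(x)=B_1(\pi_1x)\cap B_2(\pi_2x).$$
It remains to enclose $W_0$ in a bundle that is constant on the leaves of $D$.

*Alternating between the fibrations.* For $j=1,\dots,2c$, let $W_j$ be spanned by the sections of $W_{j-1}$ and all their iterated derivatives along $\mathcal D_i$, where $i\equiv j\pmod 2$.

Suppose inductively that $W_{j-1}$ is a bundle contained in some $W_0^{(s)}$. It is then contained in $B_i^{(s)}\circ\pi_i$. The latter has bounded dimension and is constant along $\mathcal D_i$, so it contains $W_j$. By (F1), after shrinking $X$, the space $W_j$ is a bundle contained in some $W_0^{(s')}$. By (F2), it is constant along $\mathcal D_i$.

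The bundles $W_j$ increase with $j$. Consequently, if $x'$ is joined to $x$ by $c$ successive integral curves of fields in $\mathcal D_1\cup\mathcal D_2$, then
$$W_0(x')\subseteq W_{2c}(x).\tag{4}$$

*Filling a leaf.* In every neighbourhood of $x$, these points $x'$ include a relatively open subset of the leaf through $x$. The argument is that of Krener (1974). Suppose the points reached with $t<c$ curves include a $t$-dimensional submanifold of the neighbourhood. The fields cannot all be tangent to it everywhere, since their brackets would be too. Flowing along a field near a point where it is not tangent gives a submanifold of dimension $t+1$.

Let $W_\infty$ be spanned by the sections of $W_0$ and all their iterated derivatives along $D$. On the relatively open sets just found, (4) gives $W_\infty(x')\subseteq W_{2c}(x)$. Thus $\dim W_\infty\le\operatorname{rank}W_{2c}$ on a dense set, and hence everywhere, because linear independence is an open condition. By (F1) and (F2), $W_\infty$ is somewhere a bundle that is constant on leaves. It descends to an influence bundle for $\Gamma_0$. ∎

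### 4.3. Existence of the Hull

*Proof of Proposition 2.* We first bound the order $s$, using the ordering of derivatives from the Riquier–Janet theory (Janet, 1920).

Shrink $R$ so that $B$ has a frame $(b_j)$. Order the formal derivatives $\partial^\alpha b_j$ first by $|\alpha|$ and then lexicographically. Differentiation preserves this order. Call a derivative *principal* on an open set if it is a combination there of earlier derivatives, with smooth coefficients.

The set of principal derivatives is closed under differentiation, and it grows as the open set shrinks. By Dickson's lemma, antichains in $\mathbb N^k$ are finite and increasing chains of upward closed sets stabilize. So there is an open set $R_0$ all of whose open subsets have the same principal derivatives. Call the other derivatives *free*.

By induction, every derivative is a smooth combination of free derivatives that come no later. Moreover, any finite initial segment of the free derivatives is linearly independent on a dense open set. Otherwise, the first one to fail would be principal somewhere.

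Call a free derivative a *corner* if all $k$ of its first derivatives are principal. For each $j$ the corners form an antichain, so there are finitely many. Let $s^*$ be the largest order of a corner, or zero if there is none. Shrink $R_0$ so that $B^{(s^*)}$ is a bundle.

Now let $E\subseteq B^{(s)}$ be a nonzero invariant bundle. Work on any open set where $E$ has a frame and the free derivatives of order at most $s+1$ are independent. Expand the frame in free derivatives. Let $\partial^\alpha b_j$ be the latest one whose coefficient $c$, in some frame element $f$, is not identically zero. Then
$$\partial_if=c\,\partial_i\partial^\alpha b_j+\text{earlier terms}.$$
Every element of $E+B$ involves only free derivatives earlier than $\partial_i\partial^\alpha b_j$. Since $\partial_if\in E+B$, that derivative cannot be free. This holds for every $i$, so $\partial^\alpha b_j$ is a corner. Hence $E\subseteq B^{(s^*)}$ on a dense set, and everywhere by continuity.

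Finally, we apply the invariant subspace algorithm of Basile and Marro (1969). Put
$$E_0=B^{(s^*)},\qquad E_{t+1}=\{f\in E_t:\ \partial_if\in E_t+B\text{ for all }i\}.$$
The class of $\partial_if$ modulo $E_t$ depends only on the value of $f$ at the point, so the condition is pointwise and linear. Shrinking $R_0$ at each step makes $E_{t+1}$ a bundle. The ranks decrease until $E_{t+1}=E_t$, and we let $E^*$ be this invariant bundle. Any invariant bundle contained in $E_t$ is contained in $E_{t+1}$. Therefore $E\subseteq E^*$. ∎

## 5. Eliciting Through the Hull

### 5.1. Restricting a Loss

The central step takes an arbitrary loss that reveals $\Gamma$ and discards the reports that are not needed. What remains has a linear structure.

Let $L$ be regular and elicit $\hat\Gamma$, and suppose that $\Gamma=\psi\circ\hat\Gamma$ is cylindrical. We identify a tangent vector $X$ of the report space $N$ with the derivative $XL\in T$. We pull bundles over $\Gamma(U)$ back to $N$ through $\psi$.

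At $u=\hat\Gamma(p)$, put $X_i=H(p)^{-1}\nabla\psi_i(u)$. By (1), $X_iL=-\Gamma_i'(p)\in B$. The matrix $(X_i\psi_j)$ is positive definite, since $H(p)$ is positive definite and $\psi$ is a submersion. Therefore
$$d\psi\text{ maps }T\cap B\text{ onto }\mathbb R^k.\tag{5}$$
This step uses the fact that reports minimize the loss. It can fail for saddle points.

**Theorem 3.** *In this setting, let $W\supseteq B$ be any bundle over $\Gamma(U)$. For some $s$, the space $F=T\cap W^{(s)}$ is an involutive bundle on an open subset of $N$. It has an integral manifold $N'$, with coordinates $(r,w)$ where $r=\psi$, such that the following hold.*

*(i) Somewhere in $U$, the restriction of $L$ to $N'$ is regular and elicits a property $\Lambda=(\Gamma,w)$. For each $p$ there, some $p'\in U$ has $\hat\Gamma(p')=\Lambda(p)$ and agrees with $p$ on $W(\Gamma(p))$.*

*(ii) There is an invariant bundle of functions $E\subseteq W^{(s)}$ such that, on $N'$,*
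$$L(r,w)-L(r,w')\in E(r)\qquad\text{and}\qquad F(r,w)\subseteq E(r)+B(r).$$

*Proof.* Let $d=\dim N$. Shrink $N$ so that $W^{(s)}$ and $F_s=T\cap W^{(s)}$ are bundles for all $s\le d+1$. The ranks of the $F_s$ are nondecreasing and at most $d$. So $F_s=F_{s+1}$ for some $s\le d$, and we call this bundle $F$. For sections $X,Z$ of $F$,
$$[X,Z]L=X(ZL)-Z(XL)\in T\cap W^{(s+1)}=F.$$
Hence $F$ is involutive. Fix $p_0$ with $u_0=\hat\Gamma(p_0)\in N$, and let $N'$ be a small integral manifold through $u_0$.

(i) By Lemma 1(a), the restriction of $L$ to $N'$ is regular near $(u_0,p_0)$. Let $\Lambda$ be the property it elicits. For $p$ near $p_0$, put $u=\Lambda(p)$, so that $p$ annihilates $F(u)$.

Choose a frame $t_1,\dots,t_c$ of a complement of $F$ in $T$. These functionals are independent modulo $W^{(s)}$. So there are measures $v_j(u)\in\mathcal M$, smooth in $u$, that annihilate $W^{(s)}$ and satisfy $\langle t_i,v_j\rangle=\delta_{ij}$. Define
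$$p'=p-\sum_j\langle t_j(u),p\rangle\,v_j(u).$$
Then $p'$ agrees with $p$ on $W^{(s)}(\psi(u))$, and in particular has mass one. It annihilates $F(u)$ and every $t_j(u)$, hence all of $T(u)$. Also, $p'\to p_0$ as $p\to p_0$.

Thus $u$ is a critical point of $L(\cdot,p')$ on $N$. For $p$ close to $p_0$, Lemma 1(a) gives $\hat\Gamma(p')=u$. So $\Gamma(p')=\psi(u)$, and Lemma 2 gives $\Gamma(p)=\psi(u)$.

By (5), $\psi$ is a submersion on $N'$. We may therefore take coordinates $(r,w)$, with $r=\psi$, ranging over a product of balls.

(ii) Fix $w_0$. The derivatives of $L(r,w)$ in $w$ lie in $W^{(s)}(r)$, which does not depend on $w$. Hence
$$E(r):=\operatorname{span}_w\{L(r,w)-L(r,w_0)\}\subseteq W^{(s)}(r).$$
By (F1), after shrinking the range of $r$, this is a bundle with a frame of functions $e_j(r)=L(r,w_j)-L(r,w_0)$. It contains the derivatives of $L$ in $w$.

By (5), at each point $T\cap B\subseteq F$ contains a vector of the form $\partial_{r_i}+\sum_lc_l\partial_{w_l}$. Therefore $\partial_{r_i}L(r,w)\in E(r)+B(r)$ for every $w$. This proves $F\subseteq E+B$. Taking $w=w_j$ and $w=w_0$ gives $\partial_ie_j\in E+B$, so $E$ is invariant. ∎

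### 5.2. Proof of the Main Result

*Proof of Theorem 1.* Suppose the given open set is of kind (I). By Lemma 3, $\gamma$ has no cylindrical refinement anywhere in it. Regular losses elicit cylindrical properties, so Lemma 1(b) gives infinite complexity. Otherwise, Lemma 3 and Propositions 1 and 2 provide an open subset $U$ of kind (II).

(a) ⇒ (b). By Lemma 1(b), a regular loss of dimension at most $d$ somewhere elicits a refinement of $\gamma$. By Proposition 1, after shrinking, that property refines $\Gamma$. Apply Theorem 3 with $W=B$. Proposition 2 gives $E\subseteq E^*$, so the restricted loss has the form (2) with $L_0(r)=L(r,w_0)$. It also gives $F\subseteq\Omega$.

Suppose $\Gamma^*(p)=\Gamma^*(q)$. Then $p$ and $q$ agree on $F(\Lambda(p))$, so $\Lambda(p)$ is a critical point for $q$. By Lemma 1(a), $\Lambda(q)=\Lambda(p)$. Thus $\Lambda$ is a link of $\Gamma^*$. Since $1\in\Omega\setminus F$, the dimension of $\Lambda$ lies between $k$ and $n$, which proves the stated bounds.

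(b) ⇒ (c). Write the elicited property as $\lambda\circ\Gamma^*$, and take $S=L\circ\lambda$. Distinct reports have distinct losses, because minimizers are unique. So $S(\Gamma^*(p))$ determines $\Gamma(p)$, and hence $\gamma(p)$.

(c) ⇒ (a). Near a point where the rank of $S$ is maximal, the constant rank theorem gives $S=L\circ\lambda$. Here $\lambda$ is a submersion of dimension at most $d$, and $L$ has linearly independent partial derivatives. The loss $L$ weakly elicits $\Lambda=\lambda\circ\Gamma^*$, which refines $\gamma$.

Differentiating the first-order condition gives $H(p)\Lambda'(p)=-\nabla L(\Lambda(p))$. The right side has independent components, so $H(p)$ is invertible. It is positive semidefinite, and hence positive definite. By Lemma 1(a), $L$ elicits $\Lambda$ somewhere. ∎

*Proof of Corollary 1.* A regular loss that reveals $\Gamma$ has dimension at least $k$. If such a loss exists, Theorem 3 with $W=B$ and saturation give $F\subseteq B$. Since $1\notin F$, the restricted loss has dimension $k$ and elicits $\Gamma$ itself. ∎

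### 5.3. Bounds for Conditional Elicitation

*Proof of Proposition 3.* Take a regular loss that reveals $(\Gamma,\gamma)$. With $a=\Gamma(p)$, the chain rule gives
$$\gamma'(p)=\varphi(a)-\gamma(p)+\sum_j\partial_j\varphi(a,p)\,\Gamma_j'(p).$$
So the components of $\varphi$ lie in $T+\mathbb R1$. Shrink so that $W=B+\operatorname{span}\varphi$ is a bundle, and apply Theorem 3. On $N'$,
$$\operatorname{span}\varphi\subseteq(T\cap W)+\mathbb R1\subseteq F+\mathbb R1\subseteq E+B.\tag{6}$$
Where $E+B$ is a bundle, invariance of $E$ shows that the derivatives of $\varphi$ of order $s$ lie in $E+B^{(s)}$. ∎

**Lemma 4.** *Let $\Gamma$ be as in Theorem 2, and let a regular loss $L$ elicit a refinement of $\Gamma$. Somewhere in the report space there are coordinates $(a,w)$, with $a=\psi$, such that $\nabla_aL(a,w)=C(a,w)V(a)$ for a smooth matrix $C$. On some open set of distributions, every $L_w=L(\cdot,w)$ elicits $\Gamma$.*

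*Proof.* The space $T\cap B$ contains the influence functions of $\Gamma$ and does not contain $1$. So it equals $\operatorname{span}V$, which has rank $k$. By (5), it is transverse to the fibres of $\psi$.

If $k=1$, this bundle is integrable. If $\Gamma$ is saturated, apply Theorem 3 with $W=B$. This gives an involutive bundle $F\supseteq T\cap B$ on an open set, with $F\subseteq B$ along $N'$. Hence $F$ has rank $k$ and equals $T\cap B$ on that open set. In either case, take $w$ to be local first integrals of $T\cap B$. Then $\partial_{a_i}L\in\operatorname{span}V(a)$.

Restrict to a product of balls on which $L(\cdot,p)$ is strictly convex for all $p$ in a small open set, and which contains their minimizers. For each $w$, the point $\Gamma(p)$ is critical for $L_w(\cdot,p)$, and so is its unique minimizer. ∎

*Proof of Theorem 2.* (a) Given a family $L_w$, the loss $L(a,w)=L_w(a)$ elicits $(\Gamma,\operatorname{argmin}_w\underline{L_w})$. Conversely, by Lemmas 1(b) and 4, any piecewise smooth loss that reveals $(\Gamma,\gamma)$ can somewhere be replaced by one of this form, with no increase in dimension.

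(b) Sufficiency follows from Frongillo and Kash (2021, Theorem 1). That theorem shows that if $L$ elicits $\Gamma$, then
$$\int_0^bh(x)\,dx+h(b)\{L(a,y)-b\}$$
elicits $(\Gamma,\underline L)$ for any positive, strictly decreasing $h$. Take $h$ smooth, and add one such loss for each Bayes risk.

For necessity, let $\varphi$ define the plug-in expectations, and let a regular loss $L$ reveal $(\Gamma,\gamma)$. Apply Theorem 3 with $W=B+\operatorname{span}\varphi$. The distributions $p$ and $p'$ in part (i) have the same value of $\gamma$, and $\gamma(p')$ is determined by $\hat\Gamma(p')=\Lambda(p)$. So $\Lambda$ still refines $\gamma$.

Now apply Lemma 4 to the restricted loss. The differences $L_w(a)-L_{w_0}(a)$ lie in the finite-dimensional space $E(a)$. By (F1), for $a$ in an open set they are spanned by those with $w=w_1,\dots,w_J$. Hence the function $w\mapsto\underline{L_w}(p)$ is determined by $\Gamma(p)$ and the Bayes risks $\underline{L_{w_0}}(p),\dots,\underline{L_{w_J}}(p)$. These therefore determine $\Lambda(p)$, and hence $\gamma(p)$.

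(c) For the lower bound, start from a regular loss of dimension $d$, and restrict it and choose coordinates as in (b). Put $e_j(a)=\partial_{w_j}L(a,w_0)$. There are at most $d-k$ of these. They are functions, because they lie in $E(a)$. They are signed losses, because $\nabla e_j=(\partial_{w_j}C)V$. Together with $V(a)$ they span $F(a,w_0)$. By (6), the Bayes rank is at most $d-k$.

For the upper bound, let $e=(e_1,\dots,e_m)$ be signed losses as in Definition 6. Since $V(\Gamma(p),p)=0$, the property $\gamma$ is a link of $(\Gamma(p),e(\Gamma(p),p))$. Consider the loss
$$\ell(a,y)+\varepsilon\bigl\{\tfrac12|b|^2-b\cdot e(a,y)\bigr\},\qquad b\in\mathbb R^m .$$
Its expectation is minimized over $b$ at $b=e(a,p)$, with value $\ell(a,p)-\tfrac\varepsilon2|e(a,p)|^2$. This function of $a$ has a critical point at $\Gamma(p)$. For small $\varepsilon$, it is strictly convex on a ball about $\Gamma(p_0)$ for all $p$ near $p_0$. So the loss locally elicits $(\Gamma(p),e(\Gamma(p),p))$ in dimension $k+m$. ∎

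## 6. Discussion and Open Questions

Theorem 1 reduces indirect elicitation to a direct elicitation problem for the hull. Corollary 1 and Theorem 2 carry this through to explicit answers in broad cases. Three limitations remain.

*Rough losses.* Our lower bounds are for piecewise smooth losses. Frongillo and Kash also consider arbitrary losses for identifiable properties, and the bound of Jia (2026) holds in that class. There the loss vectors are only known to form a $C^1$ manifold, which is not enough for the brackets in Theorem 3. We do not know whether Theorem 1 extends to that class, or to all convex losses.

*From local to global.* Our lower bounds, including all the statements of infinite complexity, apply globally. Our upper bounds hold on open sets of distributions. It would be useful to know when local losses can be joined without adding dimensions.

*Complexity within the hull.* Theorem 1(c) does not give a closed formula for every property. If $\gamma$ is a function of finitely many expectations, as it is whenever $\mathcal Y$ is finite, then the hull is a function of those same expectations and finiteness is automatic. Finding the exact complexity is then a finite-dimensional problem, which we have not solved in general.

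## Appendix A. Proof of Lemma 1(b)

For finite $\mathcal Y$, Jia (2026, Appendices A and B) obtains a $C^1$ manifold of loss vectors when the loss and the property are both $C^1$, or when the loss is definable. Here we assume nothing about the property.

*Continuity.* Write $N$ as a countable union of compact sets $K$, each lying in a manifold on which $L$ is smooth. Suppose $p_j\to p$ in $U$ with $\hat\Gamma(p_j)\in K$. Every limit point of $\hat\Gamma(p_j)$ minimizes $L(\cdot,p)$, and so equals $\hat\Gamma(p)$. Thus $\hat\Gamma^{-1}(K)$ is closed in $U$, and $\hat\Gamma$ is continuous on it.

By Baire's theorem we may shrink $U$ so that $\hat\Gamma$ is continuous, with values in a manifold $\Sigma$ on which $L$ is smooth. Choose $U$ and $\Sigma$ so that $\dim\Sigma$ is minimal, and put $A=\hat\Gamma(U)$. If a smooth function vanishes on a relatively open part of $A$, then so does its differential. Otherwise a hypersurface would contain the image of an open subset of $U$. By iteration, all its derivatives vanish there.

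*Coordinates.* Let $\rho$ be the maximal rank of $dL$ on $A$, attained at $u_0=\hat\Gamma(p_0)$. Choose $v_1,\dots,v_\rho\in\mathcal M$ such that the functions $x_i=\langle L,v_i\rangle$ have independent differentials at $u_0$. Since $dL(u_0)$ annihilates $p_0$, we may take each $v_i$ of mass zero.

Complete $x$ to coordinates $(x,z)$, with $z\in\mathbb R^\nu$, and shrink $U$ so that $A$ lies in a compact part of the chart. We have $\langle\partial_{x_i}L,v_j\rangle=\delta_{ij}$ and $\langle\partial_zL,v_j\rangle=0$. Maximality of $\rho$ then forces $\partial_zL=0$ on $A$. By the previous paragraph, all derivatives of $\partial_zL$ vanish on $A$.

*An estimate.* The following argument is in the style of Morse (1939). Let $g=\partial_x^\alpha L$. Suppose $(x_1,z_1)$ and $(x_2,z_2)$ are joined by a continuous path in $A$ along which $|x-x_1|\le\delta$. We claim that, uniformly over such paths,
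$$g(x_1,z_2)-g(x_1,z_1)=O(\delta^2).\tag{7}$$
Consider the closed cubes of the $\delta$-grid in $\mathbb R^\nu$ that meet the $z$-projection of the path. There are $O(\delta^{-\nu})$ of them, and their union is connected. So $z_1$ and $z_2$ are joined within them by a polygon of length $O(\delta^{1-\nu})$. For $z$ on this polygon, $(x_1,z)$ is within $O(\delta)$ of $A$. Taylor's theorem gives $\partial_zg(x_1,z)=O(\delta^{\nu+1})$, and (7) follows.

*The report is determined by $x$.* For $q$ near $p_0$ and small $\xi\in\mathbb R^\rho$,
$$L(u,q+\xi\cdot v)=L(u,q)+\xi\cdot x(u).$$
The concave function $\xi\mapsto\underline L(q+\xi\cdot v)$ has the continuous supergradient $x(\hat\Gamma(q+\xi\cdot v))$, which is therefore its gradient.

This gradient is injective. Indeed, if the minimizers for $\xi$ and $\xi'$ have the same $x$, then each is optimal for both, so they are the same report $u$. The first-order condition then gives $\xi=-\nabla_xL(u,q)=\xi'$. Hence the function is strictly concave.

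For $(q,x)$ near $(p_0,x(u_0))$, it follows that $\underline L(q+\xi\cdot v)-\xi\cdot x$ has a unique maximizer $\xi(q,x)$ on a small closed ball. This maximizer is interior and depends continuously on $(q,x)$. So $u(q,x)=\hat\Gamma(q+\xi(q,x)\cdot v)$ is continuous, lies in $A$, and has first coordinate $x$.

Fix $x$, and move $q$ along the segment to $p_0$. We may apply (7) with $g=L$ and arbitrarily small $\delta$, which gives $L(u(q,x))=L(u(p_0,x))$. By uniqueness of minimizers, $u(q,x)=u(p_0,x)=:(x,z(x))$. For $p$ near $p_0$ we have $\hat\Gamma(p)=u(p,x(\hat\Gamma(p)))$. Hence $\tilde L(x)=L(x,z(x))$ elicits $x\circ\hat\Gamma$, which is a one-to-one relabeling of $\hat\Gamma$.

*Regularity.* Apply (7) to the path in $A$ above the segment from $x_1$ to $x_2$, with $\delta=|x_2-x_1|$. Since $z$ is continuous, this shows that $x\mapsto g(x,z(x))$ is differentiable, with derivative $(\nabla_xg)(x,z(x))$. By induction on $\alpha$, the loss $\tilde L$ is smooth. Its partial derivatives are linearly independent, being dual to the $v_j$.

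The map $x\mapsto\xi(p_0,x)=-\nabla\tilde L(x,p_0)$ is smooth and injective. By the constant rank theorem, its Jacobian is invertible at points $x_1$ arbitrarily close to $x(u_0)$. At $p_1=p_0+\xi(p_0,x_1)\cdot v$, the minimizer is $x_1$. The Hessian there is $\nabla^2\tilde L(x_1,p_1)=\nabla^2\tilde L(x_1,p_0)$, which is invertible and hence positive definite. Lemma 1(a) completes the proof. ∎
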